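# Vanilla Information-Directed Sampling Is Rate-Optimal for Offline-to-Online Learning under Optimal-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2026) bounds the Bayesian regret of vanilla information-directed sampling (IDS), warm-started from $N$ offline samples in a known-dynamics linear-reward MDP, by $\widetilde O(Hd\min\{\sqrt T,\,T\sqrt{C^\dagger/N}\})$. The coefficient $C^\dagger$ measures how well the data cover the trajectories of IDS itself. For the same algorithm we prove
$$O\Big(H\sqrt{d\min\{d,\log 2K\}}\;\min\big\{\sqrt T,\;T\sqrt{\min\{C^\star,C^\dagger\}/N}\big\}\Big),$$
where $K\le\infty$ is the number of distinct feature vectors and $C^\star$ measures coverage of the optimal policy only. No logarithm is hidden, and a lower bound matches the rate in terms of $C^\star$ up to a universal constant. If the data leave $k$ directions uncovered, the regret is $O(k\sqrt T)$. We also show that on every instance IDS is within a factor $Hd$, up to logarithms, of the Bayes-optimal algorithm. This factor is necessary for IDS up to logarithms, and Thompson sampling has no such guarantee. The proofs follow the price that IDS pays per unit of information, which turns out to be exponentially small in the information that IDS has yet to collect.

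## 1 Introduction

A learner that starts from logged data should pay online only for what the logs failed to reveal about good policies. Chen (2026) examines this for IDS, which in each episode minimises squared expected regret divided by information gain. The main result of that paper concerns vanilla IDS over $T$ episodes of length $H$ with $d$ features:
$$\mathrm{BR}_T=O\Big(Hd\min\big\{\sqrt{TL_N(T)},\;T\sqrt{C^\dagger/N}\big\}\Big).\tag{1}$$

This bound has three limitations. The factor $L_N(T)$ grows like $\log T$. The coefficient $C^\dagger$ is evaluated along the algorithm's own trajectories, and since IDS is attracted to uncovered directions, it can be of order $N$ even when the optimal policy is well covered. Finally, the proof uses only a worst-case information ratio that Thompson sampling (TS) also satisfies, so it cannot show what is gained by minimising the ratio.

We address all three through the *price* $p_t$, the expected regret of episode $t$ divided by its information gain. At a minimiser of the information ratio, no policy offers information at less than half this price. We apply this fact to the policies that IDS will itself play later. Those policies have small regret, so if they hold much information, the current price must be low. As a result, the regret bound stops growing with the total information once that information exceeds the number of unresolved directions.

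The paper has three main results.

(i) A master inequality that integrates the price over the information still to be collected (Proposition 4).

(ii) A regret bound that implies (1), removes its logarithm, and needs only coverage of the optimal policy. It also handles partial coverage and controls the last episode (Theorem 7). A lower bound matches its main rate up to a constant (Theorem 8).

(iii) A comparison of IDS with every other algorithm on the same instance (Theorem 9). In an example inside the linear-Gaussian model, it gives regret $O(\log^2T)$ for IDS, while TS incurs $\Omega(\sqrt T)$.

## 2 Related Work

**Offline-to-online linear models.** The closest work is Chen (2026), whose model and algorithm we keep. Coverage of the optimal policy is the usual condition in offline RL (Jin et al., 2021; Rashidinejad et al., 2021), and Hu et al. (2024) study warm-started posterior sampling. For linear bandits, Vijayan et al. (2026) obtain $\widetilde O(\sqrt{d_{\rm eff}T\log(KT)}+d^2)$ by phased elimination, and Chandak et al. (2026a) analyse an optimistic method. With $k$ uncovered directions and the unit ball as action set, these bounds are $\widetilde O(\sqrt{kdT})$. Chandak et al. (2026b) reduce this to $\widetilde O(k\sqrt T)$ using Gaussian-width designs.

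For $H=1$, Theorem 7 gives $O(\sqrt{d_{\rm eff}T\log 2K})$ and $O(k\sqrt T)$ with no further logarithms or additive terms. The algorithm knows neither $T$ nor $k$. The cited bandit guarantees are frequentist and ours are Bayesian, so ours do not imply them.

**Online rates.** Zhu et al. (2026) prove a bound with leading term $d\sqrt{T\log T}$ for TS under Gaussian priors. Purpose-built randomised algorithms attain $O(d\sqrt T)$ in linear bandits without offline data (arXiv:2612.40460). We know of no earlier bound of that order for IDS.

**Information-directed sampling.** IDS is due to Russo and Van Roy (2018), and Hao and Lattimore (2022) analyse it in MDPs. Kirschner et al. (2021) design an asymptotically optimal frequentist variant. Singhvi et al. (2026) find the leading Bayes-optimal regret for freshly drawn isotropic arms in high dimension. Theorem 9 instead holds at every horizon and for every feature set.

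**Borrowed tools.** The first-order condition in Lemma 2 is known. It is used by Lattimore and György (2021), and its consequence that IDS is "almost greedy" appears in Kirschner et al. (2021). Lemma 5 is a decoupling argument in the style of Russo and Van Roy (2016) and Zhang (2022). The scalar inequality (10) is a form of the comparison between log-determinant and effective dimension in Calandriello et al. (2017). Offsetting regret by a multiple of information, in both upper and lower bounds, follows Foster et al. (2021). The new steps are the price ceiling (Lemma 3), the potential built from it, and the conversion of the price into a Bayesian lower bound (Lemma 13).

## 3 Setup

An episodic MDP has horizon $H$, a known initial law and transition kernel, and known features $\phi(s,a)\in\mathbb R^d$ of norm at most one. The mean reward at stage $h$ is $\phi(s,a)^\top w_h$, and it is observed with independent $\mathcal N(0,1)$ noise. The prior on $w=(w_1,\dots,w_H)$ is $\mathcal N(0,\lambda^{-1}\mathrm{Id})$ with $\lambda\ge1$. Let $K\le\infty$ be the number of distinct feature vectors, and put
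$$\bar d:=\min\{d,\,4\log(2K)\}.$$

The offline dataset $\mathcal D_N$ holds $N$ observations in total. Its stage-$h$ Gram matrix, including the term $\lambda\,\mathrm{Id}$, is $\Lambda_{h,N}$. Expectations are conditional on $\mathcal D_N$ unless stated otherwise. Let $\mathcal H_t$ be the history before online episode $t$, and write $\mathbb E_t$ for conditioning on it. The posterior is $\beta_t=\mathcal N(\mu_t,\Sigma_t)$. Here $\Sigma_t=\Lambda_t^{-1}$ is block diagonal with blocks $\Sigma_{t,h}$, we have $\Lambda_1=\operatorname{diag}(\Lambda_{h,N})_h$, and episode $t$ adds $\phi_{t,h}\phi_{t,h}^\top$ to block $h$ of $\Lambda_t$.

An algorithm selects a policy $\pi_t\in\Pi$ before each episode. The class $\Pi$ is closed under mixtures and contains an optimal policy $\pi_w^*$ for each $w$. Under a fixed policy, the state-action path is independent of $w$. Define
$$x_\pi:=(\mathbb E_\pi\phi_h)_h,\qquad M_\pi:=\operatorname{diag}(\mathbb E_\pi\phi_h\phi_h^\top)_h,\qquad V^\pi(w):=x_\pi^\top w,\qquad V^*(w):=V^{\pi_w^*}(w).$$
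The expected regret and the information gain about $w$ are
$$\Delta_t(\pi):=\mathbb E_t[V^*(w)-V^\pi(w)],\qquad I_t(\pi):=\tfrac12\sum_h\mathbb E_\pi\log\big(1+\|\phi_h\|^2_{\Sigma_{t,h}}\big).$$
Both are affine under mixing. Since $\|\phi\|_{\Sigma_{t,h}}\le1$,
$$\tfrac13\operatorname{Tr}(\Sigma_tM_\pi)\le I_t(\pi)\le\tfrac12\operatorname{Tr}(\Sigma_tM_\pi).\tag{2}$$

Vanilla IDS plays any minimiser $\pi_t$ of $\Delta_t(\pi)^2/I_t(\pi)$, with $0/0=0$ and $c/0=\infty$ for $c>0$. Like Chen (2026), we take the minimisers and optimal policies to exist and to be measurably selected. Write $\Delta_t=\Delta_t(\pi_t)$, $I_t=I_t(\pi_t)$ and $\mathrm{BR}_T=\mathbb E\sum_{t\le T}\Delta_t$. The mixture $\pi_t^{\rm TS}$ draws a parameter from $\beta_t$ and plays its optimal policy.

**Residual information.** The increment $\iota_t:=\frac12\log(\det\Lambda_{t+1}/\det\Lambda_t)$ satisfies $\mathbb E[\iota_t\mid\mathcal H_t,w]=I_t$. The mutual information between $w$ and the online trajectories is $\mathcal I_T=\mathbb E\sum_{t\le T}\iota_t$. The quantities in (1) are
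$$L_N(T):=\frac1H\sum_h\log\Big(1+\frac{T}{d\lambda_{\min}(\Lambda_{h,N})}\Big),\qquad C^\dagger:=\frac NH\sum_h\lambda_{\max}\big(\Lambda_{h,N}^{-1/2}\,\overline M_h\,\Lambda_{h,N}^{-1/2}\big),$$
where $\overline M_h=\frac1T\sum_t\mathbb E\,\phi_{t,h}\phi_{t,h}^\top$ under IDS. The AM–GM inequality and $\log\det(\mathrm{Id}+X)\le\operatorname{Tr}X$ give
$$\sum_{t\le T}\iota_t\le\tfrac12HdL_N(T)\ \text{ surely},\qquad \mathcal I_T\le\tfrac12HdT\,C^\dagger/N.\tag{3}$$

**Residual spectrum.** Let $\nu_1(\pi)\ge\dots\ge\nu_{Hd}(\pi)$ be the eigenvalues of $\Sigma_1^{1/2}M_\pi\Sigma_1^{1/2}$. Put $\nu_i^\star:=\nu_i(\pi_1^{\rm TS})$. These correspond to $M^\star:=\mathbb E M_{\pi_w^*}$, the feature second moment of the optimal policy. The *residual dimension* is
$$D_T:=\sup_{\pi\in\Pi}\sum_i\frac{T\nu_i(\pi)}{1+T\nu_i(\pi)}\le Hd.$$
We assume $D_T>0$, since otherwise there is nothing to learn. The matrices $\Sigma^{1/2}M\Sigma^{1/2}$ and $M^{1/2}\Sigma M^{1/2}$ have the same spectrum, and $\Sigma_t\preceq\Sigma_1$. Therefore
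$$\text{the $i$-th largest eigenvalue of }\Sigma_t^{1/2}M_\pi\Sigma_t^{1/2}\text{ is at most }\nu_i(\pi).\tag{4}$$

**Scope.** Rewards need not be bounded. The upper bounds of Section 4 use linearity of the values in $w$ only through
$$|V^\pi(u)-V^\pi(v)|\le\sum_h\mathbb E_\pi|\phi_h^\top(u_h-v_h)|,\tag{5}$$
which is also the property used by Chen (2026). They therefore remain valid if regret is measured with mean rewards clipped to $[0,1]$. Section 5 uses exact linearity.

## 4 An Optimal Off-to-On Regret Bound for IDS

We first extract from the definition of IDS a linear inequality valid for all policies. We then test it on the future policies of IDS to bound the price, and finally integrate that bound. The upper bounds are proved in Appendix A.

Future policies are correlated with $w$, so we need a condition that covers such policies.

**Assumption 1 (Decoupling condition).** There are constants $\Gamma>0$ and $\varepsilon\ge0$ with the following property. Let $\hat\pi$ be any random policy, possibly dependent on $w$. Given $\mathcal H_t$, let $w'\sim\beta_t$ be independent of $(w,\hat\pi)$. Then
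$$\mathbb E_t\big[V^{\hat\pi}(w)-V^{\hat\pi}(w')\big]\le\sqrt{\Gamma\,\mathbb E_tI_t(\hat\pi)}+\varepsilon .$$

Here $I_t(\hat\pi)$ is the $\mathcal H_t$-measurable function $I_t(\cdot)$ evaluated at a random argument, and $\Delta_t(\hat\pi)$ is read in the same way. Lemma 5 verifies the assumption for every instance of our model.

Define the price $p_t:=\Delta_t/I_t$, with $p_t:=0$ when $\Delta_t=0$.

**Lemma 2 (Price certificate).** The price is finite, and for every $\pi\in\Pi$,
$$\Delta_t+p_tI_t(\pi)\le2\Delta_t(\pi).\tag{6}$$
In particular, $\mathbb E_t\Delta_u\le2\Delta_t(\pi)$ for all $u\ge t$ and all $\mathcal H_t$-measurable $\pi$.

Let $J_t:=\mathbb E_t\sum_{u=t}^TI_u$ be the information still to be collected, so that $J_1=\mathcal I_T$.

**Lemma 3 (Price ceiling).** Under Assumption 1, on the event $\{\Delta_t>4\varepsilon\}$,
$$p_t\le P(J_t),\qquad\text{where}\quad P(x):=\sqrt{45\,\Gamma T/x}\;e^{-x/(2D_T)}.$$

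**Proposition 4 (Master inequality).** Under Assumption 1, for every $p\in(0,\infty]$,
$$\mathrm{BR}_T\le\int_0^{\mathcal I_T}\min\{p,P(x)\}\,dx+T\sum_i\min\Big\{\sqrt{8\nu_i^\star},\,\frac6p\Big\}+4T\varepsilon .$$

Taking $p=\infty$ and $\varepsilon=0$ and discarding the exponential recovers the usual bound $O(\sqrt{\Gamma T\mathcal I_T})$. With the exponential, the integral converges on the whole half-line, and this removes the logarithm.

### 4.1 Linear-Reward Instantiation

**Lemma 5 (Decoupling constants).** In the notation of Assumption 1, let $\hat\nu_1\ge\hat\nu_2\ge\cdots$ be the eigenvalues of $\Sigma_t^{1/2}\,\mathbb E_t[M_{\hat\pi}]\,\Sigma_t^{1/2}$. Then
$$\mathbb E_t\big[V^{\hat\pi}(w)-V^{\hat\pi}(w')\big]\le\sum_i\sqrt{2\hat\nu_i}.\tag{7}$$
Assumption 1 holds with $(\Gamma,\varepsilon)=(6H\bar d,0)$. For each $1\le k\le Hd$ it also holds with $(\Gamma,\varepsilon)=(6k,\sqrt2\,r_k)$, where
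$$r_k:=\sup_{\pi\in\Pi}\sum_{i>k}\sqrt{\nu_i(\pi)}.$$
If $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $\Lambda_1$, then $r_k\le(H\sum_{i>k}1/\lambda_i)^{1/2}$.

### 4.2 Optimal-Policy Coverage and the Main Theorem

**Definition 6 (Optimal-policy coverage).**
$$C^\star:=\frac N{Hd}\operatorname{Tr}(\Lambda_1^{-1}M^\star),\qquad r_k^\star:=\sum_{i>k}\sqrt{\nu_i^\star}.$$

The normalisation of $C^\star$ is that of $C^\dagger$. The visitation of IDS is replaced by that of the optimal policy, and the largest eigenvalue by the average eigenvalue. Neither $C^\star$ nor $r_k^\star$ depends on $T$ or on the algorithm.

**Theorem 7 (Off-to-on regret of vanilla IDS).** For every offline dataset and every $T\ge1$, vanilla IDS satisfies the following bounds simultaneously.

**(a) Main rate.** We have
$$\mathrm{BR}_T\le42\sqrt{H\bar d\,T\min\{\mathcal I_T,D_T\}}\qquad\text{and}\qquad \mathrm{BR}_T\le4HT\sqrt{d\bar d\,C^\star/N}.$$
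In particular,
$$\mathrm{BR}_T\le42H\sqrt{d\bar d}\;\min\Big\{\sqrt T,\;\sqrt{TL_N(T)},\;T\sqrt{C^\dagger/N},\;T\sqrt{C^\star/N}\Big\}.\tag{8}$$

**(b) Partial coverage.** For $1\le k\le Hd$,
$$\mathrm{BR}_T\le42k\sqrt T+17\,Tr_k.$$

**(c) Partial coverage of the optimal policy alone.** For $1\le k\le Hd$,
$$\mathrm{BR}_T\le47\sqrt{kD_TT\log(e+H\bar d/k)}+3\,Tr_k^\star.$$

**(d) Last episode.** $\mathbb E\Delta_T\le2\,\mathrm{BR}_T/T$.

Since $\bar d\le d$, the two middle terms of (8) recover (1). The first term removes the logarithm. The last term can improve on (1) by an arbitrarily large factor, as Proposition 11(i) shows.

For $H=1$, the $k$-uncovered condition of Chandak et al. (2026b) requires $\lambda_i\ge(d-k)T/k$ for $i>k$. It gives $r_k\le\sqrt{k/T}$, so (b) yields $\mathrm{BR}_T\le59k\sqrt T$ for every action set in the unit ball. The weaker condition $\sum_{i>k}1/\lambda_i\le k^2/T$ already suffices. With $R=\max\|\phi\|$, we also have
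$$D_T\le\min\Big\{\sum_i\frac{TR^2}{TR^2+\lambda_i},\;T\max\|\phi\|^2_{\Sigma_1}\Big\},$$
which is at most the $d_{\rm eff}$ of Vijayan et al. (2026). Corollary 12 in Appendix A treats regularised IDS.

**Theorem 8 (Matching lower bound).** Let $q$ divide $d$ and $d$ divide $n$. Let $N=Hn$, $T\ge2d$ and $C>0$. There is an instance with a fixed offline design and $K\le(d/q)2^q+d$ such that $C^\star\le C$ for all offline responses. On this instance, the Bayesian regret of every algorithm, averaged over the offline responses, is at least
$$\tfrac18H\sqrt{dq}\,\min\big\{\sqrt T,\;T\sqrt{C/N}\big\}.$$

If $q\ge\log_2d$, which includes $q=d$, then $\bar d\le12q$. Thus (8) is optimal up to a universal constant, jointly in $H,d,N,T,C^\star$ and, over this range, in $\log K$. The instance is in Appendix C.

## 5 Instance-Wise Separation: What IDS Guarantees and TS Does Not

Theorem 8 concerns the hardest instance at a given coverage. The certificate (6) also says something about the instance at hand: when IDS pays a high price, information is expensive for every algorithm.

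**Theorem 9 (Comparison with any algorithm).** Fix any instance and offline dataset. Suppose some algorithm, which may be tailored to both, has Bayesian regret at most $B>0$ over $n$ episodes. Then for every $T$, vanilla IDS satisfies
$$\mathrm{BR}_T\le B\Big[\frac{18T}n+c\,HdL_N(T)\log\Big(e+\frac{Hdn}B\Big)\Big],$$
where $c$ is a universal constant.

The choice $n=T$ compares IDS with the Bayes-optimal algorithm. The proof is in Appendix B. The next two results, proved in Appendix C, show that TS admits no such bound and that the factor $Hd$ is needed.

**Proposition 10 (Polynomial separation).** For every $T\ge2$ there is an instance with $H=2$ and $d=1$ on which the Bayes-optimal regret is at most $4$, vanilla IDS has regret $O(\log^2T)$, and TS has regret at least $\sqrt T/6$.

For comparison, the separation in Chen (2026) is by a constant factor and uses a two-point prior outside the linear-Gaussian model.

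**Proposition 11 (Irrelevant information).** Let $H\ge2$, $1\le k\le d/2$, $T\ge Hd$ and $m_0:=\lceil3T/((H-1)d)\rceil$. Let $\kappa:=\mathbb E|Z|=0.797\ldots$ for $Z\sim\mathcal N(0,1)$. For each integer $m\ge m_0$ there are an instance and a dataset with $r_k^\star=0$ and $C^\star/N=1/(Hdm)$ on which vanilla IDS has $\mathrm{BR}_T=\kappa T\sqrt{k/m}$. Moreover:

(i) As $m\to\infty$, the bound (8) tends to zero, while the minimum in (1) stays at least $\sqrt T$.

(ii) For $m=m_0$, we have $\mathrm{BR}_T\ge\frac14\sqrt{kHdT}\ge\frac14\sqrt{kD_TT}$.

(iii) For $m=m_0$ and $k=1$, the regret of IDS is at least $Hd/(8(1+\log(Hd)))$ times the Bayes-optimal regret.

By (ii), Theorem 7(c) is tight for IDS up to its logarithm, and $r_k$ cannot be replaced by $r_k^\star$ in Theorem 7(b).

## 6 Conclusion

In the model of Chen (2026), unmodified IDS attains the optimal offline-to-online Bayesian rate up to a constant, and it needs coverage of the optimal policy only. At fixed $Hd$ it is also within logarithmic factors of Bayes-optimal on every instance. These results assume known dynamics, a correct Gaussian prior and exact minimisation of the ratio, so they do not cover ensemble approximations. We have not optimised the constants, and we leave open whether the logarithms in Theorems 7(c) and 9 are necessary.

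## Appendix A. Proofs from Section 4

We begin with Lemma 5, which does not involve IDS.

### A.1 Decoupling constants

*Proof of Lemma 5.* Given $\mathcal H_t$, the vector $\zeta:=\Lambda_t^{1/2}(w-w')/\sqrt2$ is standard Gaussian. Draw a fresh state-action path from $\hat\pi$ and put $\psi_h:=\Sigma_{t,h}^{1/2}\phi_h$. By (5), the left side of (7) is at most
$$G:=\sqrt2\sum_h\mathbb E_t|\psi_h^\top\zeta_h|.$$

*Step 1 (spectral bound).* Let $(e_{h,j})_j$ be an orthonormal eigenbasis of $\mathbb E_t\psi_h\psi_h^\top$. Taken over all stages, the eigenvalues of these matrices are the $\hat\nu_i$. Cauchy–Schwarz, which needs no independence, gives
$$G\le\sqrt2\sum_{h,j}\sqrt{\mathbb E_t(e_{h,j}^\top\psi_h)^2\;\mathbb E_t(e_{h,j}^\top\zeta_h)^2}=\sum_i\sqrt{2\hat\nu_i}.$$
This proves (7).

Put $z:=\mathbb E_tI_t(\hat\pi)$. By (2), $\sum_i\hat\nu_i\le3z$, so the first $k$ terms sum to at most $\sqrt{6kz}$. The matrix $\mathbb E_tM_{\hat\pi}$ equals $M_\pi$ for a mixture $\pi\in\Pi$, so by (4) the other terms sum to at most $\sqrt2r_k$. This gives the pair $(6k,\sqrt2r_k)$, and for $k=Hd$ the pair $(6Hd,0)$.

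*Step 2 (finitely many features).* Suppose $K<\infty$. Then $|\psi_h^\top\zeta_h|\le\|\psi_h\|Z_h$, where $Z_h$ is the largest absolute value of at most $K$ standard normal variables. A standard normal $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$, so Jensen's inequality gives $\mathbb E_tZ_h^2\le4\log(\sqrt2K)$. By Cauchy–Schwarz,
$$G\le\sqrt{2\cdot4H\log(2K)\cdot3z}.$$
Together with Step 1, this gives the pair $(6H\bar d,0)$.

*Step 3 (bound on $r_k$).* The numbers $\sqrt{\nu_i(\pi)}$ are the singular values of $M_\pi^{1/2}\Sigma_1^{1/2}$. Write $\Sigma_1^{1/2}=X+Y$, where $X$ keeps the $k$ largest eigenvalues. Since $M_\pi^{1/2}X$ has rank at most $k$, Weyl's inequality bounds $\sum_{i>k}\sqrt{\nu_i(\pi)}$ by the nuclear norm of $M_\pi^{1/2}Y$. That norm is at most $\|M_\pi^{1/2}\|_F\|Y\|_F\le(H\sum_{i>k}1/\lambda_i)^{1/2}$. ∎

For $\hat\pi=\pi_w^*$, the left side of (7) equals $\Delta_t(\pi_t^{\rm TS})$. Hence
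$$\Delta_t(\pi_t^{\rm TS})^2\le6H\bar d\,I_t(\pi_t^{\rm TS}).\tag{9}$$

### A.2 Price certificate

*Proof of Lemma 2.* If $\Delta_t=0$, then (6) is trivial. Otherwise $I_t>0$, because the minimal ratio is finite by (9). Let $\pi^\alpha$ be the mixture $(1-\alpha)\pi_t+\alpha\pi$. The right derivative of $2\log\Delta_t(\pi^\alpha)-\log I_t(\pi^\alpha)$ at $\alpha=0$ is nonnegative, that is,
$$2\,\frac{\Delta_t(\pi)-\Delta_t}{\Delta_t}\ge\frac{I_t(\pi)-I_t}{I_t}.$$
Multiplying by $\Delta_t$ gives (6).

At time $u$, (6) gives $\Delta_u\le2\Delta_u(\pi)$. For $\mathcal H_t$-measurable $\pi$, the tower property gives $\mathbb E_t\Delta_u(\pi)=\Delta_t(\pi)$, which proves the last claim. ∎

### A.3 Price ceiling

*Proof of Lemma 3.* Work on the event $\{\Delta_t>4\varepsilon\}$, where $p_t>0$.

*Step 1 (testing the certificate on a random policy).* For a random policy $\hat\pi$, put
$$z:=\mathbb E_tI_t(\hat\pi),\qquad\rho:=\mathbb E_t[V^*(w)-V^{\hat\pi}(w)].$$
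By Assumption 1,
$$\mathbb E_t\Delta_t(\hat\pi)=\mathbb E_t[V^*(w)-V^{\hat\pi}(w')]\le\rho+\sqrt{\Gamma z}+\varepsilon.$$
Inequality (6) holds for all policies at once, so we may evaluate it at $\hat\pi$ and average. This gives $\Delta_t+p_tz\le2\rho+2\sqrt{\Gamma z}+2\varepsilon$. Multiply by $p_t$ and complete the square:
$$\big(p_t\sqrt z-\sqrt\Gamma\big)^2\le\Gamma+p_t(2\rho+2\varepsilon-\Delta_t).$$

*Step 2 (two choices of policy).* For $\hat\pi=\pi_w^*$ we have $\rho=0$, and therefore $p_t(\Delta_t-2\varepsilon)\le\Gamma$.

Now take $\hat\pi=\pi_u$ with $t\le u\le T$. Conditioning on $\mathcal H_u$ and applying Lemma 2 with $\pi=\pi_t$ gives $\rho=\mathbb E_t\Delta_u\le2\Delta_t$. Since $\Delta_t>4\varepsilon$,
$$p_t(2\rho+2\varepsilon-\Delta_t)\le p_t(3\Delta_t+2\varepsilon)\le7p_t(\Delta_t-2\varepsilon)\le7\Gamma.$$
It follows that
$$p_t^2\,\mathbb E_tI_t(\pi_u)\le(1+\sqrt8)^2\,\Gamma\le15\Gamma.$$

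*Step 3 (the future design).* Let $A:=\mathbb E_t[\Lambda_{T+1}-\Lambda_t]=\sum_{u=t}^T\mathbb E_tM_{\pi_u}$, and let $b_i$ be the eigenvalues of $\Sigma_t^{1/2}A\Sigma_t^{1/2}$. Then
$$\sum_ib_i\le\frac{45\Gamma T}{p_t^2},\qquad\sum_i\frac{b_i}{1+b_i}\le D_T,\qquad2J_t\le\sum_i\log(1+b_i).$$
The first inequality follows from Step 2 and (2). The second follows from (4), because $A=(T-t+1)M_\pi$ for a mixture $\pi\in\Pi$. The third is Jensen's inequality for the concave function $\log\det$.

*Step 4 (a scalar inequality).* For $b\ge0$ and $\alpha\ge1$,
$$\log(1+b)\le\frac b{1+b}\big(1+\log(1+b)\big)\le\frac b{1+b}\log\alpha+\frac b\alpha.\tag{10}$$
The first inequality rearranges to $\log(1+b)\le b$. The second is $1+\log y\le y$ at $y=(1+b)/\alpha$.

Sum (10) over the $b_i$ with $\alpha=e^{J_t/D_T}$. Step 3 gives
$$2J_t\le J_t+45\,\Gamma T\,e^{-J_t/D_T}/p_t^2,$$
which is the claim. ∎

### A.4 Master inequality and main theorem

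*Proof of Proposition 4.* Episodes with $\Delta_t\le4\varepsilon$ contribute at most $4T\varepsilon$. Call any other episode cheap if $p_t\le p$, and expensive otherwise.

*Cheap episodes.* Let $F(x):=\int_0^x\min\{p,P(y)\}\,dy$. Since $P$ is positive and decreasing, $F$ is increasing and concave. We have $\mathbb E_tJ_{t+1}=J_t-I_t$, so Jensen's inequality gives
$$F(J_t)-\mathbb E_tF(J_{t+1})\ge F(J_t)-F(J_t-I_t)\ge0.$$
In a cheap episode the middle expression is at least $I_t\min\{p,P(J_t)\}$. By Lemma 3 this is at least $p_tI_t=\Delta_t$. Summing over $t$ with $J_{T+1}=0$ bounds the expected regret of the cheap episodes by $F(\mathcal I_T)$.

*Expensive episodes.* There are none if $p=\infty$, so let $p<\infty$ and put $f(x):=\min\{\sqrt{8x},6/p\}$. Let $\hat\nu_i$ be the eigenvalues in Lemma 5 for $\hat\pi=\pi_w^*$. When $p_t>p$, inequalities (6), (7) and (2) give
$$\Delta_t\le2\Delta_t(\pi_t^{\rm TS})-pI_t(\pi_t^{\rm TS})\le\sum_i\Big(\sqrt{8\hat\nu_i}-\frac p3\hat\nu_i\Big)\le\sum_if(\hat\nu_i).$$
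The last step uses $\max_{x\ge0}(\sqrt{8x}-px/3)=6/p$. Since $f$ is nonnegative and nondecreasing, (4) yields
$$\Delta_t\mathbf 1\{p_t>p\}\le\operatorname{Tr}f\big(\Sigma_1^{1/2}\,\mathbb E_t[M_{\pi_w^*}]\,\Sigma_1^{1/2}\big).$$
For continuous concave $f$, the map $X\mapsto\operatorname{Tr}f(X)$ is concave on positive semidefinite matrices. By Jensen's inequality, the right side has expectation at most $\sum_if(\nu_i^\star)$. Summing over $t$ completes the proof. ∎

*Proof of Theorem 7.* Since $\int_0^\infty y^{-1/2}e^{-y/2}\,dy<2.51$, for every $x\le\infty$ we have
$$\int_0^xP\le\sqrt{45\Gamma T}\,\min\{2\sqrt x,\,2.51\sqrt{D_T}\}\le17\sqrt{\Gamma T\min\{x,D_T\}}.\tag{11}$$
We will also use $17\sqrt6<42$.

*Part (a).* The first bound is Proposition 4 with $(\Gamma,\varepsilon)=(6H\bar d,0)$ and $p=\infty$. For the second, Lemma 2, (9) and (2) give, for every $t$,
$$\mathbb E\Delta_t\le2\Delta_1(\pi_1^{\rm TS})\le2\sqrt{3H\bar d\operatorname{Tr}(\Sigma_1M^\star)}\le4H\sqrt{d\bar d\,C^\star/N}.$$
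Now (8) follows from $D_T\le Hd$ and (3).

*Part (b).* Taking $(\Gamma,\varepsilon)=(6k,\sqrt2r_k)$ and $p=\infty$ gives $\mathrm{BR}_T\le42\sqrt{kD_TT}+6Tr_k$. Since $x/(1+x)\le\min\{1,\sqrt x/2\}$, we have $D_T\le k+\frac12\sqrt T\,r_k$. Therefore $\sqrt{kD_T}\le(k+D_T)/2\le k+\frac14\sqrt T\,r_k$, and the claim follows.

*Part (c).* Take $(\Gamma,\varepsilon)=(6H\bar d,0)$ and $x_0:=D_T\log(e+H\bar d/k)$. We have $P(x_0+x)\le e^{-x_0/(2D_T)}P(x)$, so (11) gives $\int_{x_0}^\infty P\le42\sqrt{kD_TT}$. Proposition 4 then yields
$$\mathrm{BR}_T\le px_0+42\sqrt{kD_TT}+\frac{6kT}p+\sqrt8\,Tr_k^\star.$$
Choose $p=\sqrt{6kT/x_0}$, and use $2\sqrt6<5$ and $x_0\ge D_T$.

*Part (d).* Lemma 2 with $\pi=\pi_t$ gives $\mathbb E\Delta_T\le2\,\mathbb E\Delta_t$ for each $t\le T$. Average over $t$. ∎

### A.5 Regularised IDS

**Corollary 12.** Let $\eta>0$, and let $\pi_t$ minimise $\Delta_t(\pi)^2/(I_t(\pi)+\eta)$. Then parts (a)–(c) of Theorem 7 hold with the extra term $T\sqrt{6H\bar d\eta}$, where $\mathcal I_T$ and $C^\dagger$ refer to this algorithm. The bound $4HT\sqrt{d\bar d\,C^\star/N}$ and part (d) hold with no extra term.

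*Proof.* Put $p_t:=\Delta_t/(I_t+\eta)$. The derivative in A.2 gives $\Delta_t+p_t(I_t(\pi)+\eta)\le2\Delta_t(\pi)$, which implies (6). With $P(0)=\infty$, every later step uses only (6), except for the identity $\Delta_t=p_tI_t$ in cheap episodes. That identity gains the term $p_t\eta$. Step 2 of A.3 with $(\Gamma,\varepsilon)=(6H\bar d,0)$ gives $p_t^2\eta\le p_t\Delta_t\le6H\bar d$, so $p_t\eta\le\sqrt{6H\bar d\eta}$. The last two claims use only Lemma 2. ∎

## Appendix B. Proof of Theorem 9

### B.1 A high price forces regret on every algorithm

**Lemma 13.** Let $\beta=\mathcal N(\mu,\Sigma)$, with $\Sigma$ block diagonal and $0\prec\Sigma\preceq\mathrm{Id}$. Let $\Delta(\cdot)$ and $I(\cdot)$ be the regret and information functions of $\beta$. Suppose that $\delta:=\min_\pi\Delta(\pi)>0$ and that some $p>0$ satisfies $pI(\pi)\le2\Delta(\pi)$ for all $\pi$. Put $L:=\log(e+Hd/\delta)$. Then, under the prior $\beta$, every algorithm has $n$-episode Bayesian regret
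$$R\ge\frac18\min\Big\{n\delta,\;\frac p{4000L}\Big\}.$$

*Proof.* Let $m:=\min\{n,\lfloor p/(4000L\delta)\rfloor\}$. If $m=0$, the first episode already costs at least $\delta>p/(4000L)$. So assume $m\ge1$. It suffices to show $R\ge m\delta/4$.

Let $\mathcal F_u$ contain the algorithm's random seed and its history before episode $u$. Let $\pi_u$ be its policy and $\hat w_u:=\mathbb E[w\mid\mathcal F_u]$. Define the stopping time
$$U:=\inf\{u:\|\hat w_u-\mu\|_{\Sigma^{-1}}>1/12\}.$$
Write $\sum'_u$ for the sum over $u\le m$ with $u<U$, and put
$$S:=\mathbb E\sum\nolimits_u'\Delta(\pi_u),\qquad A:=\mathbb E\sum\nolimits_u'\sum_h\|\phi_{u,h}\|^2_{\Sigma_h}.$$
By (2) and the hypothesis on $p$, we have $A\le6S/p$.

*Step 1 (regret before the mean moves).* Let $g:=\pi_\mu^*$ and $\ell(w):=V^*(w)-V^g(w)\ge0$, so that $\mathbb E\ell=\delta$. For any $\pi$ we have $V^*-V^\pi\ge(V^g-V^\pi)_+$. The variable $V^g-V^\pi$ is Gaussian with nonnegative mean and standard deviation $\|x_g-x_\pi\|_\Sigma$. Since $\mathbb EZ_+>1/3$ for a standard normal $Z$, it follows that $\|x_g-x_\pi\|_\Sigma\le3\Delta(\pi)$.

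On $\{u<U\}$, using $\Delta(\pi_u)\ge\delta$, we obtain
$$\hat w_u^\top(x_g-x_{\pi_u})\ge\Delta(\pi_u)-\delta-\tfrac14\Delta(\pi_u)\ge\tfrac14\Delta(\pi_u)-\tfrac12\delta.$$
The regret of episode $u$ is $\ell(w)+w^\top(x_g-x_{\pi_u})\ge0$, and $\{u<U\}\in\mathcal F_u$. Keeping only the episodes in $\sum'_u$ gives
$$R\ge m\,\mathbb E[\ell\,\mathbf 1\{U>m\}]+\tfrac14S-\tfrac12m\delta.\tag{12}$$

*Step 2 (the mean rarely moves).* Let $\Sigma'\preceq\Sigma$ be the posterior covariance before episode $u$. Given $\mathcal F_u$ and the state-action path of that episode, the Gaussian update formula shows that $\|\hat w_{u+1}-\hat w_u\|^2_{\Sigma^{-1}}$ has mean
$$\sum_h\frac{\phi_{u,h}^\top\Sigma_h'\Sigma_h^{-1}\Sigma_h'\phi_{u,h}}{1+\|\phi_{u,h}\|_{\Sigma'_h}^2}\le\sum_h\|\phi_{u,h}\|^2_{\Sigma_h}.$$
Martingale increments are orthogonal, so $\mathbb E\|\hat w_{U\wedge(m+1)}-\mu\|_{\Sigma^{-1}}^2\le A$. Markov's inequality gives $\mathbb P(U\le m)\le144A$.

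*Step 3 (tilting the prior by the loss).* The loss $\ell$ may be concentrated on rare parameters, so we need a version of Step 2 under $d\tilde\beta:=\ell\,d\beta/\delta$. Since $g$ is optimal for $\mu$,
$$\ell\le(w-\mu)^\top(x_{\pi_w^*}-x_g)\le2\sqrt H\,\|w-\mu\|,$$
and hence $(\mathbb E\ell^2)^{1/2}\le2H\sqrt d$. If $Z$ is standard normal under $\beta$, then Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E_{\tilde\beta}Z^2\le8\log\mathbb E_{\tilde\beta}e^{Z^2/8}\le8\log\big(2^{1/4}\cdot2H\sqrt d/\delta\big)\le15L.\tag{13}$$

*Step 4 (change of measure).* Consider the stopped history, which consists of the seed and the episodes in $\sum'_u$. We regard $U$ as a fixed function of the observations, so the stopped history determines the event $\{U\le m\}$. Let $\mathbb P$ and $\widetilde{\mathbb P}$ be its laws when the parameter is drawn from $\beta$ and from $\tilde\beta$.

Generate the history from $w\sim\beta$, and draw $\tilde w\sim\tilde\beta$ independently. Joint convexity and the chain rule for relative entropy give
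$$\begin{aligned}\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})&\le\tfrac12\,\mathbb E\sum\nolimits_u'\sum_h\big(\phi_{u,h}^\top(w_h-\tilde w_h)\big)^2\\&\le\mathbb E\sum\nolimits_u'\sum_h\Big[\big(\phi_{u,h}^\top(w_h-\mu_h)\big)^2+\big(\phi_{u,h}^\top(\tilde w_h-\mu_h)\big)^2\Big].\end{aligned}$$
Condition on $\mathcal F_u$ and the state-action path of episode $u$. On $\{u<U\}$, the first square has mean at most $(1+1/144)\|\phi_{u,h}\|_{\Sigma_h}^2$. By (13), the second has mean at most $15L\|\phi_{u,h}\|^2_{\Sigma_h}$. Thus $\mathrm{KL}(\mathbb P\|\widetilde{\mathbb P})\le17LA$.

Step 2, Pinsker's inequality and $\sqrt x\le\frac14+x$ now give
$$\widetilde{\mathbb P}(U\le m)\le144A+\tfrac14+\tfrac{17}2LA\le\tfrac14+1000LS/p.$$

*Step 5 (conclusion).* We have $\mathbb E[\ell\,\mathbf 1\{U>m\}]=\delta\,\widetilde{\mathbb P}(U>m)$. Substituting into (12) and using the definition of $m$,
$$R\ge\frac{m\delta}4+S\Big(\frac14-\frac{1000Lm\delta}p\Big)\ge\frac{m\delta}4.\qquad∎$$

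### B.2 From the lower bound to the regret of IDS

*Proof of Theorem 9.* With $\mathcal D_N$ held fixed, the competing algorithm is a fixed rule acting on online histories. Let $\rho(w)\ge0$ be its expected $n$-episode regret at the parameter $w$, so that $\mathbb E\rho(w)\le B$.

Along the run of IDS, put $Z_t:=\mathbb E_t\rho(w)$. This is the Bayesian regret of a fresh run of the competitor under the prior $\beta_t$. Put $\delta_t:=\min_\pi\Delta_t(\pi)$ and $L_0:=\log(e+Hdn/B)$. By (6), $\Delta_t\le2\delta_t$.

Suppose $\delta_t>B/n$. By (6), Lemma 13 applies to $\beta_t$ with $p=p_t$ and $L\le L_0$. Hence either $\delta_t\le8Z_t/n$ or $p_t\le32000L_0Z_t$. Including the case $\delta_t\le B/n$, we always have
$$\Delta_t\le\frac{2B}n+\frac{16Z_t}n+32000L_0Z_tI_t.$$
Since $\mathbb E[\iota_t\mid\mathcal H_t,w]=I_t$, the sure bound in (3) gives
$$\sum_{t\le T}\mathbb E[Z_tI_t]=\mathbb E\Big[\rho(w)\sum_{t\le T}\iota_t\Big]\le\tfrac12B\,HdL_N(T).$$
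Summing over $t$ proves the theorem with $c=16000$. ∎

## Appendix C. Concrete Instances

All instances have $\lambda=1$. Offline features are supplied by auxiliary states that are not reached online. Where a stage has no offline data, we add one sample with zero feature.

We use one elementary fact. Suppose $\theta\sim\mathcal N(0,s^2)$ has posterior $\mathcal N(\hat\theta,v)$ with $v$ deterministic. Then $\theta-\hat\theta$ is independent of $\hat\theta$, so $\hat\theta\sim\mathcal N(0,s^2-v)$. The best data-dependent sign $\sigma\in\{\pm1\}$ is $\operatorname{sign}\hat\theta$, and
$$\min_\sigma\mathbb E[|\theta|-\sigma\theta]=\kappa\big(s-\sqrt{s^2-v}\big)\in\Big[\frac{\kappa v}{2s},\,\frac{\kappa v}s\Big].\tag{14}$$

### C.1 Proof of Theorem 8

Put $\nu:=\min\{C/N,1/T\}$ and $a:=\sqrt{2d\nu/q}$. Split the $d$ coordinates into $d/q$ blocks of size $q$. At every stage the state is a uniformly random block, independent of the past. An action is a sign vector $\sigma\in\{\pm1\}^q$, and its feature is $a\sigma$ placed on the current block. The squared norm of this feature is $2d\nu\le1$.

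At each stage, the offline design contains each vector $\sqrt{d/n}\,e_i$ exactly $n/d$ times. Thus $\Lambda_1=2\,\mathrm{Id}$. Every policy has $\operatorname{Tr}M_\pi=2Hd\nu$, so $C^\star=N\nu\le C$.

The regret is a sum over triples $(t,h,i)$. The term for $(t,h,i)$ is $a(|w_{h,i}|-\sigma_iw_{h,i})$ if the block of $i$ occurs at $(t,h)$, which has probability $q/d$. Otherwise it is zero.

To bound this term, reveal to the learner all states and all coordinates of $w$ other than $w_{h,i}$. The posterior of $w_{h,i}$ is then Gaussian with variance $v=1/(2+a^2j)$, where $j$ counts the earlier occurrences of the block at stage $h$. Given the states, $v$ is deterministic. By Jensen's inequality,
$$\mathbb Ev\ge\frac1{2+a^2Tq/d}=\frac1{2+2\nu T}\ge\frac14.$$
Since we average over the offline responses, (14) applies with $s=1$. Each term therefore has expectation at least $(q/d)\,a\kappa/8\ge\frac18\sqrt{q\nu/d}$. There are $HdT$ terms. ∎

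### C.2 Proof of Proposition 10

Put $a:=\sqrt{2/T}$. The first stage has zero features and three actions. Two of them lead to second-stage states with features $a$ and $-a$ respectively. The third is a probe, which leads to feature $1$ or $-1$ with equal probability. There is no choice at the second stage.

One offline sample with feature $1$ and response $0$ gives $w_2\sim\mathcal N(0,s^2)$ with $s^2=1/2$. The three actions have values $aw_2$, $-aw_2$ and $0$.

The probe is almost surely suboptimal, so TS never uses it. The posterior variance under TS is therefore $1/(2+(t-1)a^2)\ge1/4$. By (14), its regret is at least $Ta\kappa/(8s)=\kappa\sqrt T/4\ge\sqrt T/6$.

Now consider the algorithm that probes $j=\lceil\sqrt T\rceil$ times and then commits to the estimated sign. By (14), its regret is at most $a\kappa\,(js+T/(js))\le4$. Theorem 9 with $n=T$, $B=4$ and $L_N(T)\le\log(1+T)$ gives the bound for IDS. ∎

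### C.3 Proof of Proposition 11

The first stage has zero features and selects one of two branches.

- In the *main* branch, the learner picks $\sigma\in\{\pm1\}^k$ at stage 2, with feature $(\sigma,0)/\sqrt k$. All later features are zero.
- In the *decoy* branch, the feature at each stage $h\ge2$ is drawn independently and uniformly from $\{\pm e_j:j>k\}$, whatever the actions.

The offline data contain $m-1$ stage-2 samples of each of $e_1,\dots,e_k$, with zero responses. The coordinates $w_{2,1},\dots,w_{2,k}$ are therefore independent $\mathcal N(0,1/m)$ variables.

The decoy has value zero for every $w$, so the optimal policy takes the main branch with the correct signs. Hence $\nu_i^\star=1/(km)$ for $i\le k$, and $\nu_i^\star=0$ otherwise. This gives the stated values of $r_k^\star$ and $C^\star$.

We show by induction that IDS plays the decoy in all $T$ episodes. Suppose it has done so before episode $t$. Every policy then has posterior mean value zero, and hence the same regret $\kappa\sqrt{k/m}$. IDS therefore maximises information.

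A main-branch policy gains $\frac12\log(1+1/m)$. At each stage $h\ge2$, the decoy coordinates have on average been observed $(t-1)/(d-k)<2T/d$ times. The function $x\mapsto\log(1+1/(1+x))$ is convex and decreasing, so the decoy gains strictly more than
$$\frac{H-1}2\log\Big(1+\frac d{3T}\Big)\ge\frac12\log\Big(1+\frac{(H-1)d}{3T}\Big)\ge\frac12\log\Big(1+\frac1m\Big).$$
This completes the induction, and $\mathrm{BR}_T=\kappa T\sqrt{k/m}$.

*Part (i).* For every $m$ we have $C^\dagger/N=(H-1)/(H(d-k))\ge1/(2d)$ and $L_N(T)=\log(1+T/d)$. Since $T\ge2d$, both terms in the minimum in (1) are at least $\sqrt T$. On the other hand, $C^\star/N\to0$ as $m\to\infty$.

*Part (ii).* We have $m_0\le4T/((H-1)d)\le8T/(Hd)$. Thus $\mathrm{BR}_T\ge\kappa\sqrt{kHdT/8}\ge\frac14\sqrt{kHdT}$.

*Part (iii).* Let $k=1$ and $m=m_0$. Consider the algorithm that always takes the main branch with the sign of the posterior mean. Its posterior variance in episode $t$ is $1/(m+t-1)$. By (14) and $1+T/m\le Hd$, its regret is at most
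$$\kappa\sqrt m\sum_{t\le T}\frac1{m+t-1}\le\kappa\sqrt m\,\big(1+\log(Hd)\big).$$
The regret of IDS is $\kappa\sqrt m\cdot T/m$, and $T/m\ge Hd/8$. ∎
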